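# THERMAL CAPACITY AND PONTRYAGIN'S PRINCIPLE FOR LOCAL SOLUTIONS OF STATE-CONSTRAINED PARABOLIC CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which notions of local optimality imply Pontryagin's principle in the boundary control of semilinear parabolic equations with pointwise state constraints and mixed integral constraints. Locality is measured by a monotone norm or, more generally, by a monotone subadditive size of the set on which the control is changed. The principle holds for all local solutions of all such problems if and only if every boundary set of positive measure has subsets of arbitrarily small size whose thermal capacity stays away from zero. In particular, optimality under spike variations does not imply it.

For a one-sided state bound, we show that optimality under spikes implies a weaker principle, in which the bound acts on the contact set as a mixed control-state constraint. A strict form of this principle is sufficient for local optimality in capacity, when the controls and the adjoint state are bounded, the data are Lipschitz, and the additional multiplier is continuous. For a one-sided bound, a fixed compact control set, Lipschitz data and no equality constraints, the full principle holds for local solutions in $W^{s,\tau}$ with $s\tau<1$, and can fail for local solutions in $BV$.

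**Key words.** Boundary control, semilinear parabolic equations, state constraints, Pontryagin's principle, local solutions, capacity.

**AMS subject classifications.** 49K20, 35K20, 31C15

## 1. Introduction

Fix $T>0$ and a bounded connected open set $\Omega\subset\mathbb R^N$, $N\ge2$, with Lipschitz boundary $\Gamma$. Put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$, and fix exponents $q>N/2+1$ and $\sigma>\bar\sigma>N+1$. A control $v\in L^\sigma(\Sigma)$ determines a state $y=y_v\in C(\overline Q)$ through

$$\partial_ty+Ay+f(\cdot,y)=0\ \text{ in }Q,\qquad \partial_{n_A}y+g(\cdot,y,v)=0\ \text{ on }\Sigma,\qquad y(0)=y_0. \tag{1.1}$$

The control is *admissible* if $v(z)\in V(z)$ for a.e. $z\in\Sigma$ and

$$\Phi(y_v)\in\mathcal C, \tag{1.2}$$

$$\int_\Sigma\Psi_i(\cdot,y_v,v)=0\quad(1\le i\le\ell_0),\qquad \int_\Sigma\Psi_i(\cdot,y_v,v)\le0\quad(\ell_0<i\le\ell). \tag{1.3}$$

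Here $\mathcal C\subset C(\overline D)$ for a compact set $\overline D\subset\overline Q$. The control problem is

$$(P)\qquad \inf\Big\{J(v)=\int_QF(\cdot,y_v)+\int_\Sigma G(\cdot,y_v,v)+\int_\Omega L(\cdot,y_v(T))\ \Big|\ v\text{ admissible}\Big\}.$$

Pontryagin's principle for global solutions of such problems was obtained in [4, 14, 18] by means of diffuse perturbations; see also [16], and [3] for elliptic equations. Casas, Raymond and Zidani [7] extended it to local solutions in $L^\sigma(\Sigma)$. A local solution in $L^\infty(\Sigma)$ need only minimize the Hamiltonian locally. Weak and strong local minima are studied further in [2, 5], and second order sufficient conditions under state constraints are given in [6].

We ask how much local optimality the principle requires. For ordinary differential equations, a spike changes the cost and the trajectory by amounts of the same order, and finitely many spikes suffice to derive the principle. For (1.1), a spike on a parabolic ball of radius $r$ typically changes the cost by $r^{N+1}$, but changes the nearby state by $r$. The ratio $r^N$ is the thermal capacity of the ball.

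Our main result, Theorem 2.2, shows that capacity is the exact obstruction. It decides the question for every monotone norm and every monotone subadditive measure of the support of a variation. The criterion does not depend on $A$. The assumptions are those of [7], except that $\Omega$ is connected and $A$ has no first order terms. All integral constraints carry multipliers here.

For a constraint $y\le b$, Theorem 2.4 gives the principle that survives when only spikes are allowed, and Theorem 2.5 is a converse to it under stronger assumptions. Theorem 2.6 treats fractional Sobolev norms and $BV$, which are not monotone. We know of no earlier characterization of this kind.

Several ideas come from elsewhere. Passing from small families of variations to a single multiplier by compactness is standard in the Dubovitskii–Milyutin school [12]. That many small sets can have negligible volume and substantial capacity is familiar from homogenization [10]. The last step of Proposition 4.3 is Ugaheri's boundedness argument [15]. The restricted minimum in Theorem 2.4 is analogous to Gamkrelidze's condition on boundary arcs [17, Chapter VI].

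Section 2 states the results. Section 3 concerns the Green function of the linearized equation, and Section 4 contains the capacity estimates. The main result is proved in Section 5 and the remaining ones in Section 6.

## 2. Main results

For $z=(x,t)$ and $\zeta=(x',t')$ in $\overline Q$, set
$$d(z,\zeta)=\max(|x-x'|,|t-t'|^{1/2}).$$
The open balls of this metric are denoted by $B(z,r)$. All subsets $E$ of $\Sigma$ are measurable, and $|E|$ is their surface measure.

A *density on $E$* is a bounded function $\varphi\ge0$ on $\Sigma$ that vanishes off $E$ and has integral one. We define

$$\mathcal E(\varphi)=\int_\Sigma\int_\Sigma\frac{\varphi(z)\varphi(\zeta)}{d(z,\zeta)^N}\,dz\,d\zeta,\qquad \operatorname{cap}E=\sup\{1/\mathcal E(\varphi)\mid\varphi\text{ a density on }E\},$$

with $\operatorname{cap}E=0$ if $|E|=0$. By (3.1) and Lemma 4.1 below, $\mathcal E$ is comparable to the energy of the Neumann heat kernel. Thus $\operatorname{cap}$ is a version of thermal capacity that ignores null sets.

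### 2.1. Assumptions

Assumptions (A1)–(A3) hold throughout.

**(A1)** $Ay=-\sum_{i,j}D_i(a_{ij}D_jy)$, where the coefficients $a_{ij}\in L^\infty(Q)$ are uniformly elliptic.

**(A2)** $y_0\in C(\overline\Omega)$. The functions $f,g,F,G,L,\Psi$ and their derivatives in $y$ are Carathéodory functions. The derivatives $f'_y$ and $g'_y$ are bounded below by a constant. For $|y|\le R$,

$$|f|+|f'_y|\le C_RM_1,\qquad |g|+|g'_y|\le C_R(M_2+|v|),\qquad |L|+|L'_y|\le C_RM_3,$$
$$|F|+|F'_y|\le C_RM_4,\qquad |G'_y|+|\Psi'_y|\le C_R(M_5+|v|^{\bar\sigma}),$$

where $M_1\in L^q(Q)$, $M_2\in L^\sigma(\Sigma)$, and $M_3,M_4,M_5$ are integrable. At $y=0$, the functions $G$ and $\Psi_i$ lie between $-M_5-C|v|^{\bar\sigma}$ and $M_5+C|v|^\sigma$. For $\Psi_i$ with $i\le\ell_0$, the last exponent is $\bar\sigma$.

**(A3)** $V$ is a measurable multifunction with nonempty closed values in $\mathbb R$. The map $\Phi:C(\overline D)\to C(\overline D)$ is $C^1$. The set $\mathcal C$ is closed and convex, and has nonempty interior relative to a closed affine subspace of finite codimension containing it.

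The next assumption is used only for Theorems 2.5 and 2.6.

**(A4)** The sets $V(z)$ are uniformly bounded. On bounded sets of $(y,v)$, the functions $g,G,\Psi$ and the $y$-derivatives of $f,g,F,G,L,\Psi$ are bounded and Lipschitz in $(y,v)$, uniformly in the space and time variables.

### 2.2. Statement of the main result

Let $\bar v$ be admissible, with state $\bar y$. Derivatives without arguments are evaluated at $(\bar y,\bar v)$. A *multiplier* is a nonzero triple $m=(\nu,\lambda,\mu)\in\mathbb R\times\mathbb R^\ell\times\mathcal M(\overline D)$ such that

$$\begin{gathered}\nu\ge0,\qquad \lambda_i\ge0\ \text{ and }\ \lambda_i\int_\Sigma\Psi_i(\cdot,\bar y,\bar v)=0\quad(i>\ell_0),\\ \langle\mu,c-\Phi(\bar y)\rangle\le0\quad(c\in\mathcal C).\end{gathered} \tag{2.1}$$

Any triple $m$ defines a measure $M_m$ on $\overline Q$ by

$$\langle M_m,w\rangle=\nu\Big(\int_QF'_yw+\int_\Sigma G'_yw+\int_\Omega L'_yw(T)\Big)+\lambda\cdot\int_\Sigma\Psi'_yw+\langle\mu,\Phi'(\bar y)w\rangle .$$

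For $(\phi,\psi)\in L^q(Q)\times L^{\bar\sigma}(\Sigma)$, consider

$$\partial_tw+Aw+\alpha w=\phi,\qquad \partial_{n_A}w+\beta w=\psi,\qquad w(0)=0. \tag{2.2}$$

The *linearized equation* is the case $\alpha=f'_y$, $\beta=g'_y$. The adjoint state $p_m$ is the solution of the adjoint equation with datum $M_m$ that satisfies Green's formula

$$\int_Qp_m\phi+\int_\Sigma p_m\psi=\langle M_m,w\rangle \tag{2.3}$$

for all solutions of the linearized equation [7, Theorem 3.6].

Write $\delta G(z,\xi)=G(z,\bar y(z),\xi)-G(z,\bar y(z),\bar v(z))$, and define $\delta\Psi$ and $\delta g$ likewise. The extra heat flux produced by the value $\xi$ is $e(z,\xi)=-\delta g(z,\xi)$. The increment of the Hamiltonian $\nu G+\lambda\cdot\Psi-p_mg$ is

$$\Delta_m(z,\xi)=\nu\,\delta G(z,\xi)+\lambda\cdot\delta\Psi(z,\xi)+p_m(z)e(z,\xi).$$

We say that $\bar v$ *satisfies Pontryagin's principle* if, for some multiplier $m$,

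$$\Delta_m(z,\xi)\ge0\qquad\text{for a.e. }z\in\Sigma\text{ and all }\xi\in V(z). \tag{2.4}$$

We use the following known result. The adjoint state constructed in its proof is the one satisfying (2.3).

**THEOREM 2.1** ([7, Corollary 2.3]). *Every global solution of $(P)$ satisfies Pontryagin's principle.*

A *size* is a monotone, finitely subadditive set function $\kappa$ on $\Sigma$, with values in $[0,\infty]$, that vanishes on null sets.

The control $\bar v$ is *$(E,R)$-optimal* if $J(\bar v)\le J(v)$ for every admissible $v$ with $|v-\bar v|\le R\chi_E$. It is a *$\kappa$-local solution* if for every $R>0$ there is $\delta>0$ such that $\bar v$ is $(E,R)$-optimal whenever $\kappa(E)<\delta$.

**THEOREM 2.2.** *Fix $\Omega$, $T$, an operator $A$ satisfying (A1), and a size $\kappa$. The following are equivalent.*

*(a) For all data satisfying (A2) and (A3), every $\kappa$-local solution of $(P)$ satisfies Pontryagin's principle.*

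*(b) Every $S\subset\Sigma$ with $|S|>0$ contains sets $E_n$ such that*
$$\kappa(E_n)\to0\qquad\text{and}\qquad\inf_n\operatorname{cap}E_n>0.$$

*If (b) fails, then (a) fails for a problem with a linear equation, a linear cost, no integral constraints, and a constraint $y\le0$ on $\overline D$ that some control satisfies strictly.*

A norm $\|\cdot\|_X$ on $L^\infty(\Sigma)$ is *monotone* if $|u_1|\le|u_2|$ implies $\|u_1\|_X\le\|u_2\|_X$. A *local solution in $X$* is a control $\bar v$ that is optimal among admissible $v$ with $v-\bar v$ bounded and $\|v-\bar v\|_X$ small.

For a positive nondecreasing function $h$ on $(0,\infty)$, let $\kappa_h(E)$ be the infimum of $\sum_i h(r_i)$ over all countable families of balls $B(z_i,r_i)$ covering $E$ up to a null set.

**COROLLARY 2.3.** *(i) For a monotone norm, all local solutions in $X$ of all problems $(P)$ satisfy Pontryagin's principle if and only if $\kappa(E)=\|\chi_E\|_X$ satisfies (b).*

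*(ii) For the mixed norm of $L^{\tau_1}(0,T;L^{\tau_2}(\Gamma))$, this is the case if and only if $(\tau_1,\tau_2)\ne(\infty,\infty)$.*

*(iii) The size $\kappa_h$ satisfies (a) if and only if $\liminf_{r\to0}h(r)/r^N=0$.*

The parabolic dimension of $\Sigma$ is $N+1$. By (iii), variations on sets of small $\gamma$-dimensional content force the principle exactly when $\gamma>N$.

### 2.3. The principle for spike solutions

In the rest of Section 2, the constraint (1.2) is

$$y\le b\ \text{ on }\overline D,\qquad b\in C(\overline D), \tag{2.5}$$

and $K=\{z\in\overline D\mid\bar y(z)=b(z)\}$ is the contact set. The measure $\mu$ of a multiplier is then nonnegative and supported in $K$.

We call $\bar v$ a *spike solution* if, for every $R>0$ and every finite set of points $z_i\in\Sigma$, it is $(\Sigma\cap\bigcup_iB(z_i,r),R)$-optimal for some $r>0$. Every $\operatorname{cap}$-local solution is a spike solution, by (4.1) below. Since the size $\operatorname{cap}$ violates (b), spike solutions need not satisfy (2.4).

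**THEOREM 2.4.** *Let the state constraint be (2.5), and let $\bar v$ be a spike solution. There is a multiplier $m$ with the following properties.*

*(i) For a.e. $z\in\Sigma\setminus K$, $\Delta_m(z,\cdot)\ge0$ on $V(z)$.*

*(ii) For a.e. $z\in\Sigma\cap K$, $\Delta_m(z,\xi)\ge0$ for all $\xi\in V(z)$ with $e(z,\xi)\le0$. If $e(z,\cdot)$ takes a negative value on $V(z)$, there is also $\eta(z)\in[0,\infty)$ such that*

$$\Delta_m(z,\xi)+\eta(z)e(z,\xi)\ge0\qquad\text{for all }\xi\in V(z). \tag{2.6}$$

On $K$, the state bound therefore acts as the mixed constraint $g(z,\bar y,\xi)\ge g(z,\bar y,\bar v)$, with multiplier $\eta$. Inequality (2.6) is the minimum condition with $p_m+\eta$ in place of $p_m$. If $|K\cap\Sigma|=0$, the full principle holds.

**THEOREM 2.5.** *Assume (A4) and (2.5), and let $\bar v$ be admissible. Let $m$ be a multiplier with $\nu=1$ and with $p_m$ bounded on $Q$ and on $\Sigma$. Let $\eta\in C(\overline\Sigma)$ be nonnegative and vanish off $K$. Suppose that, for some $\gamma>0$,*

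$$\Delta_m(z,\xi)+\eta(z)e(z,\xi)\ge\gamma|\xi-\bar v(z)|\qquad\text{for a.e. }z\text{ and all }\xi\in V(z). \tag{2.7}$$

*Then there is $\delta>0$ such that*
$$J(v)\ge J(\bar v)+\tfrac\gamma2\|v-\bar v\|_{L^1(\Sigma)}$$
*for every admissible $v$ with $\operatorname{cap}\{v\ne\bar v\}<\delta$.*

For a fixed finite control set, (2.7) says that the minimum in (2.6) is uniformly strict.

### 2.4. Local solutions in Sobolev norms

Here $W^{s,\tau}(\Sigma)$ and $BV(\Sigma)$ are the usual isotropic spaces on the $N$-dimensional Lipschitz manifold $\Sigma$.

**THEOREM 2.6.** *Consider the problems satisfying (A4) and (2.5), with $\ell_0=0$ and with $V$ a fixed compact set.*

*(i) Let $0<s<1$, $\tau\ge1$ and $s\tau<1$. If $\bar v\in W^{s,\tau}(\Sigma)$ is a local solution in the norm of this space, it satisfies Pontryagin's principle.*

*(ii) For every $\Omega$, $T$ and $A$, there is such a problem with a strict local solution in $BV(\Sigma)$ that does not satisfy Pontryagin's principle.*

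## 3. State and adjoint equations

For all $z\in\overline Q$ we have $|\Sigma\cap B(z,r)|\le Cr^{N+1}$, and the volume of $Q\cap B(z,r)$ is at most $Cr^{N+2}$. Hence $d(z,\cdot)^{-\gamma}$ has an integral bounded independently of $z$, over $\Sigma$ if $\gamma<N+1$ and over $Q$ if $\gamma<N+2$.

### 3.1. Green functions

For $\alpha=\beta=0$, the solution of (2.2) is

$$w(z)=\int_Q\mathcal G_0(z,\zeta)\phi(\zeta)\,d\zeta+\int_\Sigma\mathcal G_0(z,\zeta)\psi(\zeta)\,d\zeta .$$

We recall the standard properties of the Neumann Green function $\mathcal G_0$; see [9, 11]. It is nonnegative, continuous off the diagonal of $\overline Q\times\overline Q$, and zero for $t\le t'$. For $t>t'$ it has integral one in $x$, and

$$\mathcal G_0(z,\zeta)\le C(t-t')^{-N/2}\exp\Big(-\frac{c|x-x'|^2}{t-t'}\Big)\le C'd(z,\zeta)^{-N}. \tag{3.1}$$

For each $\theta\in(0,1)$ we also have

$$\mathcal G_0(z,\zeta)\ge c_\theta\,d(z,\zeta)^{-N}\qquad\text{if }t-t'\ge\theta^2d(z,\zeta)^2>0. \tag{3.2}$$

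Indeed, at time $(t+t')/2$, half of the mass lies within distance $C\sqrt{t-t'}$ of $x'$. So $\mathcal G_0\ge c(t-t')^{-N/2}$ at some point there. A Harnack chain of bounded length joins that point to $z$. Harnack's inequality [1] applies up to $\Gamma$ after bi-Lipschitz flattening and even reflection.

We write
$$U\psi(z)=\int_\Sigma\mathcal G_0(z,\zeta)\psi(\zeta)\,d\zeta,\qquad U^*\psi(\zeta)=\int_\Sigma\mathcal G_0(z,\zeta)\psi(z)\,dz.$$

**LEMMA 3.1.** *Let $\alpha\in L^q(Q)$ and $\beta\in L^{\bar\sigma}(\Sigma)$ be bounded below. Then (2.2) has a Green function $\mathcal G$ that is continuous off the diagonal and satisfies $0\le\mathcal G\le Cd^{-N}$. The constant is uniform when the norms of $\alpha$ and $\beta$ are bounded.*

*Proof.* Let $\mathfrak a$ be the measure with density $\alpha$ on $Q$ and $\beta$ on $\Sigma$. Since $Nq'<N+2$ and $N\bar\sigma'<N+1$, Hölder's inequality shows that

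$$k(r)=\sup_z\int_{B(z,r)}d(z,\cdot)^{-N}\,d|\mathfrak a|$$

is bounded and tends to zero with $r$. By (3.1), the kernel $\mathcal G_0^\omega=\exp(-\omega(t-t'))\mathcal G_0$ is at most $Cd^{-N}\exp(-c\sqrt\omega\,d)$.

Consider the Banach space of kernels $H$ that are continuous off the diagonal, with norm $\sup d^N|H|$. On it define

$$(\mathcal TH)(z,\zeta)=\int\mathcal G^\omega_0(z,z')H(z',\zeta)\,d\mathfrak a(z').$$

This kernel is continuous off the diagonal because $k(r)\to0$. Split the integral according to whether $d(z',\zeta)\ge d(z,\zeta)/2$. Where this fails, $d(z,z')\ge d(z,\zeta)/2$. Therefore

$$\|\mathcal T\|\le C\sup_z\int d(z,\cdot)^{-N}\exp(-c\sqrt\omega\,d(z,\cdot))\,d|\mathfrak a|+C\sup_{r>0}\exp(-c\sqrt\omega\,r)k(r).$$

The right side is less than $1/2$ for large $\omega$. Solve $H=\mathcal G_0^\omega-\mathcal TH$ and put $\mathcal G=\exp(\omega(t-t'))H$.

The potential $w$ of $(\phi,\psi)$ with kernel $\mathcal G$ is continuous, and equals the $\mathcal G_0$-potential of $(\phi-\alpha w,\psi-\beta w)$. It therefore solves (2.2). The weak maximum principle gives $\mathcal G\ge0$. □

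From now on, $\mathcal G$ belongs to the linearized equation, and $Z\psi$ denotes its solution with sources $(0,\psi)$. By (2.3) and Fubini's theorem,

$$p_m(\zeta)=\int\mathcal G(z,\zeta)\,dM_m(z)\qquad\text{for a.e. }\zeta\in\Sigma. \tag{3.3}$$

Let $\mathcal G_r$ be $\mathcal G$ multiplied by a continuous cutoff with values in $[0,1]$, equal to zero for $d\le r/2$ and to one for $d\ge r$. This kernel is continuous on $\overline Q\times\overline Q$.

**LEMMA 3.2.** *Let $\psi_k\in L^\infty(\Sigma)$ be bounded in $L^1(\Sigma)$, and suppose that*

$$\lim_{r\to0}\ \limsup_{k\to\infty}\ \sup_{z\in\overline Q}\int_{\Sigma\cap B(z,r)}d(z,\cdot)^{-N}|\psi_k|=0. \tag{3.4}$$

*Then $(Z\psi_k)$ is relatively compact in $C(\overline Q)$. If $\psi_k$ converges to some $\psi\in L^\infty(\Sigma)$ weakly-star in $\mathcal M(\overline\Sigma)$, then $Z\psi_k\to Z\psi$ uniformly.*

*Proof.* With $\mathcal G_r$ in place of $\mathcal G$, both assertions follow from the Arzelà–Ascoli theorem. By (3.4), the error of this replacement is uniformly small for small $r$ and large $k$. □

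### 3.2. Increments of the state

**LEMMA 3.3.** *Assume (A4). Let $v$ take values in $V$, and put $u=v-\bar v$ and $w=y_v-\bar y$. Then $w$ solves (2.2) with uniformly bounded $\alpha,\beta$ and sources $(0,e(\cdot,v))$. In particular,*

$$|w(z)|\le C\int_\Sigma d(z,\cdot)^{-N}|u|. \tag{3.5}$$

*It also solves the linearized equation with sources*

$$\phi=O(w^2),\qquad\psi=e(\cdot,v)+O\big(|w|(|w|+|u|)\big). \tag{3.6}$$

*Proof.* The states are uniformly bounded by [7, Theorem 3.1]. Subtract the two state equations and take
$$\alpha=\int_0^1f'_y(\cdot,\bar y+\theta w)\,d\theta,\qquad\beta=\int_0^1g'_y(\cdot,\bar y+\theta w,v)\,d\theta.$$
Since $|e(\cdot,v)|\le C|u|$, Lemma 3.1 gives (3.5). The Lipschitz bounds on $f'_y$ and $g'_y$ give (3.6). □

## 4. Technical results

### 4.1. Capacity estimates

The capacity is countably subadditive. Indeed, if $\varphi$ is a density on a disjoint union of sets $E_i$, then

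$$1\le\sum_i\big(\operatorname{cap}E_i\cdot\mathcal E(\varphi\chi_{E_i})\big)^{1/2}\le\Big(\mathcal E(\varphi)\sum_i\operatorname{cap}E_i\Big)^{1/2}.$$

Put $B_0=\sup_z\int_\Sigma d(z,\cdot)^{-N}$. The definition also gives

$$\operatorname{cap}(\Sigma\cap B(z,r))\le(2r)^N,\qquad |E|\le B_0\operatorname{cap}E. \tag{4.1}$$

**LEMMA 4.1.** *For bounded $\varphi\ge0$ on $\Sigma$, we have $\mathcal E(\varphi)\le C\int_\Sigma\varphi\,U\varphi$. Consequently, if $\varphi$ vanishes off $E$,*

$$\int_\Sigma\varphi\le C\operatorname{cap}E\cdot\min\Big(\sup_EU\varphi,\ \sup_EU^*\varphi\Big). \tag{4.2}$$

*Proof.* Let $n(r,r')$ be the integral of $\varphi(z)\varphi(\zeta)$ over the pairs with $|x-x'|\le r$ and $|t-t'|\le r'^2$. Then

$$\mathcal E(\varphi)=N\int_0^\infty r^{-N-1}n(r,r)\,dr<\infty.$$

Let $0<\theta<1$. Partition $\Gamma$ into sets of diameter at most $\theta r$, each within distance $r$ of at most $C\theta^{1-N}$ others. Partition time into intervals of length $(\theta r)^2$.

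Let $m_P$ be the integral of $\varphi$ over a product cell $P$. In $n(r,\theta r)$, each cell interacts with at most $C\theta^{1-N}$ cells. Using $2m_Pm_{P'}\le m_P^2+m_{P'}^2$, we obtain

$$n(r,\theta r)\le C\theta^{1-N}\sum_Pm_P^2\le C\theta^{1-N}n(\theta r,\theta r).$$

The pairs with $|t-t'|\le\theta^2d(z,\zeta)^2$ therefore contribute to $\mathcal E(\varphi)$ at most

$$N\int_0^\infty r^{-N-1}n(r,\theta r)\,dr\le C\theta\,\mathcal E(\varphi).$$

Fix $\theta$ with $C\theta\le1/2$. For the remaining pairs, (3.2) gives $d^{-N}\le C(\mathcal G_0(z,\zeta)+\mathcal G_0(\zeta,z))$. This proves the first assertion.

The second follows from $(\int\varphi)^2\le\operatorname{cap}E\cdot\mathcal E(\varphi)$ and $\int\varphi\,U\varphi=\int\varphi\,U^*\varphi$. □

**LEMMA 4.2.** *Partition $\Sigma$ into $I$ cells $P$, and put $\omega=\max_P\sup_z\int_Pd(z,\cdot)^{-N}$. For every $S$ with $|S|>0$, there is a union $E$ of at most $\lceil I\omega\rceil$ cells such that $\operatorname{cap}(E\cap S)\ge|S|/(B_0+1)$.*

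*Proof.* Draw $n=\lceil I\omega\rceil$ cells $P_i$ independently, choosing $P$ with probability $|P\cap S|/|S|$. The densities $\varphi_i=\chi_{P_i\cap S}/|P_i\cap S|$ have expectation $\chi_S/|S|$.

The expected mutual energy of $\varphi_i$ and $\varphi_j$, for $i\ne j$, is thus at most $B_0/|S|$. Since $\mathcal E(\varphi_i)\le\omega/|P_i\cap S|$, the expectation of $\mathcal E(\varphi_i)$ is at most $I\omega/|S|$. For some outcome, the density $n^{-1}\sum_i\varphi_i$ therefore has energy at most $(B_0+1)/|S|$. □

### 4.2. Existence of densities with compact potentials

Condition (b) supplies only densities of bounded energy, whose potentials need not converge uniformly. The next proposition upgrades this bound to (3.4). For a size $\kappa$, put

$$c_\kappa(S)=\lim_{\delta\to0}\ \sup\{\operatorname{cap}E\mid E\subset S,\ \kappa(E)<\delta\}.$$

This set function is monotone, and (b) says that $c_\kappa(S)>0$ whenever $|S|>0$.

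**PROPOSITION 4.3.** *Assume (b), and let $|S|>0$. There are a constant $C_S$ and densities $\varphi_k$ on $S$, $k\ge1$, such that $\kappa(\{\varphi_k>0\})\le1/k$ and*

$$\int_{\Sigma\cap B(z,r)}d(z,\cdot)^{-N}\varphi_k\le C_S\max(r^{1/2},1/k)\qquad(z\in\overline Q,\ r>0). \tag{4.3}$$

*Proof.* **Step 1.** There are $\delta_0,c_0>0$ such that

$$c_\kappa(S')>c_0\qquad\text{whenever }S'\subset S\text{ and }|S\setminus S'|\le\delta_0. \tag{4.4}$$

Otherwise we could choose $S_j\subset S$, $j\ge1$, with $|S\setminus S_j|\le2^{-j-1}|S|$ and $c_\kappa(S_j)\le1/j$. Their intersection would have positive measure and $c_\kappa=0$, contrary to (b).

**Step 2.** Fix $k$, and put $B_1=\sup_z\int_\Sigma d(z,\cdot)^{-N-1/2}<\infty$. We choose densities $\psi_1,\dots,\psi_k$ successively. Given those with $j<i$, set

$$S_i=\Big\{z\in S\ \Big|\ \sum_{j<i}\int_\Sigma d(z,\cdot)^{-N-1/2}\psi_j\le kB_1/\delta_0\Big\}.$$

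Chebyshev's inequality gives $|S\setminus S_i|\le\delta_0$. By (4.4), there is a density $\psi_i$ on $S_i$ with $\kappa(\{\psi_i>0\})<k^{-2}$ and $\mathcal E(\psi_i)<1/c_0$.

The average $\psi=k^{-1}\sum_i\psi_i$ satisfies $\kappa(\{\psi>0\})\le1/k$. Introduce

$$H_k(r)=r^{-N}\min(r^{-1/2},k),\qquad P(z)=\int_\Sigma H_k(d(z,\cdot))\,\psi .$$

Expand $\int P\psi$ in the $\psi_i$. In the diagonal terms use $H_k(r)\le kr^{-N}$. In the other terms use $H_k(r)\le r^{-N-1/2}$ and the definition of $S_i$. This gives

$$\int_\Sigma P\psi\le\frac1{c_0}+\frac{2B_1}{\delta_0}=:C_1,$$

with $C_1$ independent of $k$.

**Step 3.** The set $Y=\{z\in\overline\Sigma\mid P(z)\le2C_1\}$ is closed by Fatou's lemma, and $\int_Y\psi\ge1/2$. Let $\varphi_k$ be $\psi\chi_Y$ normalized to have integral one. Then $\varphi_k\le2\psi$.

Given $z\in\overline Q$, let $z^*$ be a nearest point of $Y$. For $\zeta\in Y$ we have $d(z^*,\zeta)\le2d(z,\zeta)$, and hence
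$$H_k(d(z,\zeta))\le2^{N+1}H_k(d(z^*,\zeta)).$$
It follows that $\int_\Sigma H_k(d(z,\cdot))\varphi_k\le2^{N+3}C_1$ for every $z\in\overline Q$. Since $d^{-N}=H_k(d)\max(d^{1/2},1/k)$, we obtain (4.3). □

## 5. Proof of the main result

### 5.1. Multipliers on a prescribed set

Let $\mathfrak M$ be the weak-star closure of the set of multipliers with $|\nu|+|\lambda|+\|\mu\|=1$. It is compact and metrizable, and its elements satisfy (2.1).

Moreover $0\notin\mathfrak M$, by the usual argument for finite codimension [16]. Suppose that normalized multipliers $m_k$ tend weakly-star to zero. The set $\mathcal C$ contains a ball of radius $r$ about some point $c$ in $c+X_0$, where $X_0$ is a closed subspace of finite codimension. By (2.1),
$$r\|\mu_k|_{X_0}\|\le\langle\mu_k,\Phi(\bar y)-c\rangle\to0.$$
Also $\mu_k\to0$ on a finite-dimensional complement of $X_0$. Thus $m_k\to0$ in norm, a contradiction.

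**LEMMA 5.1.** *If $\bar v$ is $(E,R)$-optimal, some $m\in\mathfrak M$ satisfies*

$$\Delta_m(z,\xi)\ge0\quad\text{for a.e. }z\in E\text{ and all }\xi\in V(z)\text{ with }|\xi-\bar v(z)|\le R. \tag{5.1}$$

*Proof.* Replace $V(z)$ by $\{\xi\in V(z)\mid|\xi-\bar v(z)|\le R\chi_E(z)\}$. Then $\bar v$ is a global solution, and Theorem 2.1 applies. □

This multiplier depends on $E$. We must show that one multiplier serves for all of $\Sigma$.

### 5.2. Proof of Theorem 2.2

**Step 1.** Assume (b). Let $\bar v$ be a $\kappa$-local solution, and suppose that no $m\in\mathfrak M$ satisfies (2.4).

Fix $m\in\mathfrak M$. By the measurable selection theorem [8], there are a set $S$ of positive measure, a measurable selection $\xi(z)\in V(z)$ on $S$, and $c>0$, such that $\Delta_m(z,\xi(z))\le-2c$ on $S$. After shrinking $S$, we may suppose that $|\xi-\bar v|\le R_m$ there, and that $\delta G$, $\delta\Psi$ and $e$, evaluated at $(z,\xi(z))$, are bounded there.

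Let $\varphi_k$ be the densities of Proposition 4.3. For every $m'=(\nu',\lambda',\mu')\in\mathfrak M$, Green's formula gives

$$\int_S\varphi_k\Delta_{m'}(\cdot,\xi)=\nu'\int_S\varphi_k\,\delta G+\lambda'\cdot\int_S\varphi_k\,\delta\Psi+\langle M_{m'},Z(\varphi_ke)\rangle. \tag{5.2}$$

By (4.3) and Lemma 3.2, $Z(\varphi_ke)$ converges uniformly along a subsequence. We may suppose that the two integrals on the right converge too. Then (5.2) converges, uniformly in $m'\in\mathfrak M$, to a weak-star continuous function $\Lambda(m')$ with $\Lambda(m)\le-2c$.

The set $W_m=\{\Lambda<-c\}$ is an open neighborhood of $m$. For large $k$ in the subsequence, (5.2) is negative on all of $W_m$. Thus there are sets $E=\{\varphi_k>0\}$ of arbitrarily small size such that no element of $W_m$ satisfies (5.1) for $(E,R_m)$.

**Step 2.** Cover $\mathfrak M$ by $W_{m_1},\dots,W_{m_n}$ and put $R=\max_iR_{m_i}$. Let $\delta$ correspond to $R$ in the definition of a $\kappa$-local solution. For each $i$, take a set $E_i$ from Step 1 with $\kappa(E_i)<\delta/n$.

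The control $\bar v$ is $(\bigcup_iE_i,R)$-optimal. The multiplier supplied by Lemma 5.1 then belongs to none of the $W_{m_i}$. This contradiction proves (a).

**Step 3.** Assume that (b) fails, and choose $S$ with $|S|>0$ and $c_\kappa(S)=0$. We may suppose that $S\subset\Gamma\times[t_1,T)$ for some $t_1>0$. Put $S_0=\Gamma\times(0,t_1/2)$ and $\overline D=\overline\Omega\times[t_1,T]$.

Take $y_0=0$, $f=0$ and $g=-v$, so that $y_v=Uv$. Let $V=\{0,1\}$ on $S$, $V=\{-1,0\}$ on $S_0$, and $V=\{0\}$ elsewhere. For $\gamma>0$, minimize

$$J(v)=-\int_Sv-\gamma\int_{S_0}v\qquad\text{subject to }y_v\le0\text{ on }\overline D.$$

By (3.1) and (3.2), $0<c_2\le\mathcal G_0\le C_2$ on $\overline D\times S_0$. In particular, $-\chi_{S_0}$ satisfies the state constraint strictly.

Suppose that $\bar v=0$ satisfies (2.4). Then $\mu\ge0$, $p_m\le\nu\gamma$ on $S_0$, and $p_m\ge\nu$ on $S$. By (3.3),

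$$c_2\|\mu\|\le\nu\gamma,\qquad \nu|S|\le\|U\chi_S\|_\infty\|\mu\|.$$

Fix $\gamma<c_2|S|/\|U\chi_S\|_\infty$. These inequalities force $\nu=0$ and $\mu=0$, so Pontryagin's principle fails.

**Step 4.** An admissible control has the form $v=\chi_E-\chi_{E'}$, with $E\subset S$ and $E'\subset S_0$. The state constraint gives $U\chi_E\le U\chi_{E'}\le C_2|E'|$ on $S$. By (4.2),

$$|E|\le C\operatorname{cap}E\cdot|E'|.$$

Since $c_\kappa(S)=0$, we have $C\operatorname{cap}E\le\gamma/2$ whenever $\kappa(\{v\ne0\})$ is small enough. In that case
$$J(v)=\gamma|E'|-|E|\ge\tfrac\gamma2|E'|\ge J(0).$$
Thus $\bar v=0$ is a $\kappa$-local solution, and (a) fails. □

### 5.3. Proof of Corollary 2.3

(i) The function $\kappa(E)=\|\chi_E\|_X$ is a size, and $|v-\bar v|\le R\chi_E$ implies $\|v-\bar v\|_X\le R\kappa(E)$. Hence local solutions in $X$ are $\kappa$-local. In the example of Steps 3 and 4, $\|v-\bar v\|_X=\kappa(\{v\ne\bar v\})$, so $\bar v$ is also a local solution in $X$.

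(ii) If $\tau_1<\infty$, split $(0,T)$ into $I$ equal intervals. If instead $\tau_2<\infty$, split $\Gamma$ into $I$ sets of equal measure. For the resulting partitions of $\Sigma$, Hölder's inequality gives $\omega\to0$ as $I\to\infty$. Lemma 4.2 selects a fraction of the cells that tends to zero. The mixed norm of $\chi_E$ therefore tends to zero, which proves (b). If both exponents are infinite, every non-null set has size one, and (b) fails.

(iii) For small $r$, partition $\Sigma$ into $I\le Cr^{-N-1}$ cells, each contained in a ball of radius $r$. Then $\omega\le Cr$, and the set in Lemma 4.2 has $\kappa_h(E)\le Ch(r)/r^N$. This proves (b) when the lower limit is zero.

Otherwise $h(r)\ge cr^N$ for $r\le r_0$. A cover with $\sum_ih(r_i)<h(r_0)$ has all its radii below $r_0$. By (4.1) and subadditivity, $\operatorname{cap}E\le C\kappa_h(E)$ whenever $\kappa_h(E)<h(r_0)$. So (b) fails. □

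## 6. Proofs of the remaining results

### 6.1. Proof of Theorem 2.4

**Step 1.** For $\xi_1,\xi_2\in V(z)$ and $\theta\in[0,1]$, put
$$\hat e=\theta e(z,\xi_1)+(1-\theta)e(z,\xi_2),$$
and define $\hat\Delta_m$ likewise. We claim that some $m\in\mathfrak M$ satisfies, for a.e. $z$ and all such mixtures,

$$\hat\Delta_m\ge0\qquad\text{whenever }z\notin K\text{ or }\hat e\le0. \tag{6.1}$$

Suppose not, and fix $m\in\mathfrak M$. Measurable selection gives $\xi_1,\xi_2,\theta$ on a set $S$ of positive measure, with $|\xi_i-\bar v|\le R_m$ and $\hat\Delta_m\le-2c<0$. We may suppose either that $S$ has positive distance from $K$, or that $\hat e\le0$ on $S$.

By (3.3), for each $m'\in\mathfrak M$ and a.e. $\zeta\in S$,

$$\hat\Delta_{m'}(\zeta)=(\nu',\lambda')\cdot a(\zeta)+\hat e(\zeta)\int_K\mathcal G(z,\zeta)\,d\mu'(z),$$

where $a$ is measurable and independent of $m'$. Shrink $S$ so that $a$ and $\hat e$ are bounded. Let $\hat\Delta^r_{m'}$ be the same expression with $\mathcal G_r$ in place of $\mathcal G$.

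In the first case, $\hat\Delta_{m'}=\hat\Delta^r_{m'}$ on $S$ for small $r$. In the second, $\hat\Delta_{m'}\le\hat\Delta^r_{m'}$, because $\mu'\ge0$ and $\mathcal G\ge\mathcal G_r$. Since $\hat\Delta^r_m\to\hat\Delta_m$ a.e., we can fix a small $r$ and shrink $S$ once more so that $\hat\Delta^r_m\le-c$ on $S$.

The kernel $\mathcal G_r$ is continuous, so $m'\mapsto\hat\Delta^r_{m'}$ is continuous from $\mathfrak M$ into $L^\infty(S)$. Hence $m$ has an open neighborhood $W_m$ such that

$$\hat\Delta_{m'}<0\quad\text{a.e. on }S\qquad\text{for every }m'\in W_m.$$

Choose $z_m\in S$ such that every ball about $z_m$ meets $S$ in positive measure. Cover $\mathfrak M$ by finitely many $W_{m_i}$. Apply the definition of a spike solution to the points $z_{m_i}$ and to $R=\max_iR_{m_i}$. Lemma 5.1 gives a multiplier lying in none of the $W_{m_i}$, a contradiction. This proves (6.1).

**Step 2.** Taking $\theta=1$ gives (i) and the first part of (ii). If $e(z,\cdot)$ takes a negative value on $V(z)$, define

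$$\eta(z)=\inf\Big\{\frac{\Delta_m(z,\xi)}{|e(z,\xi)|}\ \Big|\ \xi\in V(z),\ e(z,\xi)<0\Big\}\in[0,\infty).$$

Then (2.6) holds when $e(z,\xi)\le0$. If $e(z,\xi_1)>0>e(z,\xi_2)$, the mixture with $\hat e=0$ gives

$$\frac{\Delta_m(z,\xi_1)}{e(z,\xi_1)}+\frac{\Delta_m(z,\xi_2)}{|e(z,\xi_2)|}\ge0.$$

Taking the infimum over $\xi_2$ proves (2.6) for $\xi_1$. □

### 6.2. Proof of Theorem 2.5

Let $v$ be admissible. Put $u=v-\bar v$, $w=y_v-\bar y$, $E=\{u\ne0\}$ and $e=e(\cdot,v)$. We write $\|u\|_1$ for the norm in $L^1(\Sigma)$.

**Step 1.** By (3.5),

$$\|w\|_\infty\le C|E|^{1/\bar\sigma},\qquad \|w\|_{L^{\bar\sigma'}(Q)}+\|w\|_{L^{\bar\sigma'}(\Sigma)}\le C\|u\|_1. \tag{6.2}$$

By Lemma 3.3, $w$ is the $\mathcal G_0$-potential of the sources $(O(|w|),\,e+O(|w|))$. Since $\mathcal G_0$ has integral one in $x$, we also have $\|w(T)\|_{L^1(\Omega)}\le C\|u\|_1$.

Admissibility and (2.1) give

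$$J(v)-J(\bar v)\ge J(v)-J(\bar v)+\lambda\cdot\int_\Sigma\big(\Psi(\cdot,y_v,v)-\Psi(\cdot,\bar y,\bar v)\big)+\langle\mu,w\rangle .$$

By Taylor's formula, the right side equals
$$\int_\Sigma(\delta G+\lambda\cdot\delta\Psi)+\langle M_m,w\rangle+O(\|w\|_\infty\|u\|_1).$$
Apply (2.3) with the sources (3.6). Since $p_m$ is bounded, (2.7) yields

$$J(v)-J(\bar v)\ge\big(\gamma-C|E|^{1/\bar\sigma}\big)\|u\|_1-\int_\Sigma\eta e. \tag{6.3}$$

**Step 2.** We approximate $\eta$ on $E$ by the backward potential of a nonnegative function carried by $K$. For $n\ge1$, let $\pi$ solve the monotone problem

$$-\partial_t\pi+A^*\pi=0,\qquad\partial_{n_{A^*}}\pi=\vartheta:=n\chi_E(\eta-\pi)^+,\qquad\pi(T)=0.$$

Then $\pi\ge0$, $\vartheta$ is bounded, and $\pi=U^*\vartheta$. On $\{\vartheta>0\}$ we have $0\le\pi<\eta$, so this set lies in $K$.

We use the following maximum principle. Let $\vartheta'\ge0$ be bounded and let $a\ge0$. If $U^*\vartheta'\le a$ on $\{\vartheta'>0\}$, then $U^*\vartheta'\le a$ on $\overline Q$. To see this, test the equation with $(U^*\vartheta'-a)^+$, for which the boundary term vanishes.

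It follows that $\pi\le\|\eta\|_\infty$. By (4.2), $\|\vartheta\|_1\le C\operatorname{cap}E$, with $C$ independent of $n$. The norms of $\pi$ in $L^1(Q)$ and $L^1(\Sigma)$ obey the same bound, by (3.1). Hence

$$\int_E(\eta-\pi)^+\le\frac Cn,\qquad\|\pi\|_{L^{\bar\sigma}(Q)}+\|\pi\|_{L^{\bar\sigma}(\Sigma)}\le C(\operatorname{cap}E)^{1/\bar\sigma}. \tag{6.4}$$

Given $\varepsilon>0$, choose $r$ such that $|\eta(z)-\eta(\zeta)|\le\varepsilon$ when $d(z,\zeta)<r$. Fix $\zeta\in\Sigma$ and put $\vartheta'=\vartheta\chi_{B(\zeta,r)}$. On $\{\vartheta'>0\}$ we have $U^*\vartheta'\le\pi\le\eta(\zeta)+\varepsilon$. The maximum principle extends this bound on $U^*\vartheta'$ to $\overline Q$. Estimating $U^*(\vartheta-\vartheta')(\zeta)$ by (3.1), we get

$$\pi\le\eta+\varepsilon+Cr^{-N}\operatorname{cap}E\qquad\text{on }\Sigma. \tag{6.5}$$

**Step 3.** Since $w\le0$ on $K$,

$$0\ge\int_\Sigma\vartheta w\ge\int_\Sigma\pi e-C\int_\Sigma\pi|w|-C\int_Q\pi|w|.$$

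By (6.2) and (6.4), $\int_\Sigma\pi e\le C(\operatorname{cap}E)^{1/\bar\sigma}\|u\|_1$. Next use
$$\int_\Sigma\eta e\le\int_\Sigma\pi e+C\int_E|\eta-\pi||u|,$$
apply (6.4) and (6.5), and let $n\to\infty$. The result is

$$\int_\Sigma\eta e\le C\big((\operatorname{cap}E)^{1/\bar\sigma}+\varepsilon+r^{-N}\operatorname{cap}E\big)\|u\|_1.$$

Choose first $\varepsilon$ and then $\delta$ small. Since $|E|\le B_0\operatorname{cap}E$, the theorem follows from (6.3). □

### 6.3. Proof of Theorem 2.6

**Step 1.** We begin with (i). Let $\mathcal Z=\mathbb R^{1+\ell}\times C(\overline D)$, and let $\mathcal Z_-$ be its open cone of strictly negative elements. Put

$$\mathcal F(v)=\Big(J(v)-J(\bar v),\ \int_\Sigma\Psi(\cdot,y_v,v),\ y_v-b\Big)\in\mathcal Z.$$

For $\xi\in V$ and $\varphi\in L^\infty(\Sigma)$, Green's formula defines an element $T_\xi\varphi\in\mathcal Z$ by $\langle m,T_\xi\varphi\rangle=\int_\Sigma\varphi\Delta_m(\cdot,\xi)$ for all triples $m$, as in (5.2).

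A *box* is the product of a time interval with a coordinate rectangle compactly contained in a graph chart of $\Gamma$. Let $\mathcal K$ be the convex cone, containing zero, generated by the $T_\xi\chi_P$ with $\xi\in V$ and $P$ a box.

Suppose that $\mathcal F(\bar v)+\mathcal K$ misses $\mathcal Z_-$. Separation gives a nonzero $m\ge0$ with $\langle m,\mathcal F(\bar v)\rangle=0$ and $\int_P\Delta_m(\cdot,\xi)\ge0$ for all $P$ and $\xi$. Lebesgue differentiation, applied to a countable dense subset of $V$, gives (2.4). It remains to exclude

$$\mathcal F(\bar v)+\sum_{i=1}^n\theta_iT_{\xi_i}\chi_{P_i}\in\mathcal Z_-,\qquad\theta_i>0. \tag{6.6}$$

**Step 2.** Assume (6.6). For small $\rho>0$, put $\varepsilon=|\log\rho|^{-2}$. Let $x^i$ be the first spatial chart coordinate on $P_i$. For shifts $a_i\in[0,1]$, define

$$E_i=\{z\in P_i\mid x^i/\varepsilon+a_i\in[0,\rho\theta_i)+\mathbb Z\}.$$

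For each $\phi\in L^1(\Sigma)$,

$$\int_0^1\Big|\rho^{-1}\int_{E_i}\phi-\theta_i\int_{P_i}\phi\Big|\,da_i\to0\qquad(\rho\to0).$$

When the product of $\phi$ and the surface element is continuous in the chart, this is the convergence of Riemann sums. It extends by density, because $\rho^{-1}\chi_{E_i}$ has mean $\theta_i\chi_{P_i}$ over the shift. For $i\ne j$, the mean of $|E_i\cap E_j|$ over both shifts is $O(\rho^2)$.

We can therefore choose the shifts so that $|E_i\cap E_j|=o(\rho)$ and the integrals converge for any prescribed countable family of functions $\phi$. Take the functions $\delta G(\cdot,\xi_i)$, the components of $\delta\Psi(\cdot,\xi_i)$, and the products of $e(\cdot,\xi_i)$ with a dense sequence in $C(\overline\Sigma)$.

For every ball,
$$|E_i\cap B(z,r)|\le Cr^N\min\big(r,\rho(r+\varepsilon)\big).$$
Summing over dyadic radii gives

$$\rho^{-1}\int_{E_i\cap B(z,r)}d(z,\cdot)^{-N}\le C\big(r+\varepsilon|\log(\rho\varepsilon)|\big), \tag{6.7}$$

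and $\varepsilon|\log(\rho\varepsilon)|\to0$. Put $E_i'=E_i\setminus\bigcup_{j<i}E_j$. Lemma 3.2 now shows that
$$\rho^{-1}T_{\xi_i}\chi_{E_i'}\to\theta_iT_{\xi_i}\chi_{P_i}\qquad\text{in }\mathcal Z.$$

**Step 3.** Let $v_\rho=\xi_i$ on $E'_i$ and $v_\rho=\bar v$ elsewhere. By (3.5) and (6.7), $\|y_{v_\rho}-\bar y\|_\infty=O(\rho)$. The remainders in (3.6), and in the Taylor expansions of the integrals, then contribute $O(\rho^2)$. Hence

$$\mathcal F(v_\rho)=\mathcal F(\bar v)+\rho\sum_i\theta_iT_{\xi_i}\chi_{P_i}+o(\rho).$$

Since $\mathcal F(\bar v)\le0$, (6.6) implies $\mathcal F(v_\rho)\in\mathcal Z_-$ for small $\rho$. Thus $v_\rho$ is admissible and $J(v_\rho)<J(\bar v)$.

In its chart, $E_i$ has measure $O(\rho)$ and perimeter $O(1/\varepsilon)$. Its symmetric difference with a translate of length $r$ has measure at most $C\min(\rho,r/\varepsilon)$. The Gagliardo seminorm therefore satisfies

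$$[\chi_{E_i}]_{s,\tau}^\tau\le C\rho^{1-s\tau}\varepsilon^{-s\tau}\to0 .$$

Also $[\chi_{E_i'}]_{s,\tau}\le\sum_j[\chi_{E_j}]_{s,\tau}$. As $\bar v$ is bounded and belongs to $W^{s,\tau}(\Sigma)$,

$$[\chi_{E'_i}(\xi_i-\bar v)]^\tau_{s,\tau}\le C[\chi_{E_i'}]^\tau_{s,\tau}+C\int_{E_i'}\int_\Sigma\frac{|\bar v(z)-\bar v(\zeta)|^\tau}{|z-\zeta|^{N+s\tau}}\,d\zeta\,dz\to0 .$$

So $v_\rho\to\bar v$ in $W^{s,\tau}(\Sigma)$, which contradicts local optimality. This proves (i).

**Step 4.** For (ii), take $y_0=0$, $f=0$, $g=-v$ and $V=\{-1,0,1\}$. Impose $y\le0$ on $\overline\Omega\times[T/2,T]$, and minimize

$$J(v)=\int_\Sigma(\gamma v^2-\eta v),\qquad\eta(x,t)=(t-T/2)^+ .$$

Suppose that $\bar v=0$ satisfies (2.4). The value $\xi=-1$ for $t<T/4$, together with (3.2), gives $\|\mu\|\le C\nu\gamma$. The value $\xi=1$ gives
$$\nu\int_\Sigma(\eta-\gamma)\le\int_\Sigma p_m\le C\|\mu\|.$$
For small $\gamma>0$ these inequalities force $m=0$, so the principle fails.

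On the other hand, (2.7) holds with $\nu=1$, $\mu=0$ and $p_m=0$. By Theorem 2.5, $J(v)\ge\frac\gamma2\|v\|_1$ for every admissible $v$ such that $E=\{v\ne0\}$ has small capacity.

It remains to bound this capacity by the $BV$ norm. Since $\chi_E=|v|$, the part of $E$ in each box of a fixed finite cover of $\Sigma$ has perimeter at most $C\|v\|_{BV}$. By the boxing inequality [13, 4.5.4], a bounded set of finite perimeter in $\mathbb R^N$ is covered, up to a null set, by Euclidean balls for which $\sum_ir_i^{N-1}$ is at most a constant times its perimeter.

A Euclidean ball of radius $r\le1$ in a chart is covered by $C/r$ parabolic balls of radius $r$. By (4.1), its capacity is at most $Cr^{N-1}$. Thus $\operatorname{cap}E\le C\|v\|_{BV}$ when this norm is small, and $\bar v=0$ is a strict local solution in $BV(\Sigma)$. □
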